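# Energy Backlog Versus User Impatience: The Exact Trade-Off Under a Tight Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DONUT algorithm of Wang, Shao and Lui selects language models at the edge under an energy budget. Its guarantees on energy backlog and on user impatience both grow as $1/\epsilon$, where $\epsilon$ is the slack in the budget. We determine how far the two can be improved together as $\epsilon\to0$. We assume that a fixed number of models is selected per round, that costs and availabilities are i.i.d. over rounds, that the cheapest selection has a random cost, and that some model always carries a surcharge bounded away from zero. For explicit instance constants $\sigma^2$ and $A$, every policy with backlog at most $(1+x)\sigma^2/(2\epsilon)$ has impatience at least $(1+F(x)-o(1))A/\epsilon$. Here $F(x)$ is the least $\chi^2$-divergence of $X+U$ from $X$, over $X\ge0$ of mean at most $x$, with $U$ an independent unit exponential. Under a regularity condition that holds for finitely valued costs, a learning algorithm attains this bound with vanishing long-run regret. Under the same condition, DONUT has the factor $H(1+1/x)$, with $H\ge1$, in place of $1+F(x)$. We show that $F(x)<1/x$ and that $F(x)\sim7.57/x^2$ for large $x$, so no fixed tuning of DONUT reaches the frontier.**

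***Index Terms*—Age of information, distributed inference, heavy traffic, lower bounds, online control.**

## I. Introduction

A mobile keyboard can improve its suggestions by consulting several language models at the edge, but each consultation drains the battery. Wang, Shao and Lui [1] treat the choice of models as a bandit problem with three metrics: click-through rate (CTR), user impatience and energy. The impatience of a model is the time since it last delivered a prediction. Their algorithm, DONUT, enforces the energy budget through a virtual queue whose backlog is the energy spent ahead of the budget.

Theorems 1 and 2 of [1] bound the backlog and the impatience, and both bounds diverge as the budget slack $\epsilon$ shrinks. Raising DONUT's weight on impatience improves one bound and worsens the other. Upper bounds for a single algorithm cannot show that this conflict is real. We therefore ask which pairs of backlog and impatience any policy can achieve.

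The question comes from two features of the model in [1]. The device selects a fixed number of models, so it cannot avoid a certain random expenditure. It must also revisit every model, and only the slack can pay for visits to expensive ones. The answer is not immediate, for two reasons.

First, the two metrics call for opposite timing. Slack spent while the queue is empty adds almost no backlog, but such rounds arrive in clusters separated by long busy periods. Low impatience requires evenly spaced spending.

Second, a lower bound must cover policies that use the entire history. Their impatience counters are unbounded and drop in large jumps.

We work under the assumptions of Section III, with the instance fixed and $\epsilon\to0$. Our contributions, summarized in Table I, are as follows.

- *Lower Bounds:* We bound the impatience of every policy in terms of its backlog, through a $\chi^2$-divergence problem that does not depend on the instance. A backlog within $O(1)$ of its minimum forces impatience $\Omega(1/\epsilon^2)$ (Theorems 1 and 5).
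- *Algorithm Design:* We replace the linear energy price of DONUT by a price curve. Under a regularity condition, this attains the bound with vanishing long-run regret (Theorem 2).
- *Comparison With DONUT:* Under the same condition, we compute DONUT's exact limit and its distance from the frontier (Theorems 3 and 4).
- *Examples:* The results also give the heavy-traffic trade-off between workload and age of information at a server shared by data and status updates (Section VI).

TABLE I. IMPATIENCE AT A GIVEN BACKLOG AS $\epsilon\to0$

| Backlog | Policy | Impatience |
|---|---|---|
| $\sigma^2/(2\epsilon)+B$, with $2W_{\max}\le B=o(1/\epsilon)$ | Best possible | $\Theta(1/(\epsilon^2B))$ |
| $(1+x)\sigma^2/(2\epsilon)$, with $x>0$ fixed | Best possible | $\sim(1+F(x))A/\epsilon$ |
| $(1+x)\sigma^2/(2\epsilon)$, with $x>0$ fixed | DONUT | $\sim H(1+1/x)A/\epsilon$ |

## II. Related Works

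### A. Age, Learning and Backlog

DONUT combines drift-plus-penalty control [2] with the age-aware bandit rule of Li [3]. Wu and Li [4] add fairness queues to that rule, and Steiger and Li [5] use head-of-line ages in place of queue lengths. These works give performance guarantees for particular algorithms.

The closest heavy-traffic result is by Li, Li and Eryilmaz [6]. They add a time-since-last-service term to MaxWeight and prove that it remains delay-optimal if the weight of that term grows slowly enough. There, serving a link drains its queue. Here, visiting an expensive model consumes slack, and every fixed positive weight destroys heavy-traffic optimality.

Talak and Modiano [7] prove an age–delay trade-off that arises from the choice of service distribution and discipline. Liu and Ji [8] study a server shared by updates and queries. Sathyavageeswaran et al. [9] compute frontiers between queue length and age by value iteration in a remote monitoring model, and propose a square-root heuristic. We know of no earlier characterization of the heavy-traffic frontier over all policies.

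### B. Tools From Queueing and Statistics

Several ingredients of our proofs are established.

- The scale $\sigma^2/(2\epsilon)$ is Kingman's [10]. We use the drift and transform methods of [11], [12].
- Lemma 1 is a heavy-traffic form of the decomposition property of queues with vacations [13], [14].
- The constant $A$ comes from the square-root rule of broadcast scheduling [15].
- An inverse-square law in the backlog goes back to Berry and Gallager [16], and drift control of a Brownian queue is solved in [17].
- The variational bound on $\chi^2$ is that of Chapman and Robbins [18]. The Airy function enters in its classical role as the ground state of a linear potential.

Our contribution is to show that impatience measures the $\chi^2$-divergence between the two laws in the decomposition, and that this bound is attained.

## III. System Model & Problem Formulation

### A. Model Selection

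There are $N$ models. In round $t$ the device observes $\omega(t)=(s_i(t),W_i(t))_i$. Here $s_i(t)\in\{0,1\}$ indicates whether model $i$ would answer in time, and $W_i(t)\in[0,W_{\max}]$ is its energy cost. We assume that the $\omega(t)$ are i.i.d., with arbitrary dependence between models, and that $\mathbb P(s_i=1)>0$. (In [1], the costs are only stated to be bounded.)

The device selects a set $S(t)$ of exactly $n$ models, which is the fixed selection number of [1, Sec. III-B]. Model $i$ is *refreshed* if it is selected and in time. We then write $r_i(t)=1$, and otherwise $r_i(t)=0$. With $e_i=s_iW_i$, the energy used is $\eta(t)=\sum_{i\in S(t)}e_i(t)$. Given a budget $b$, impatience and backlog start at zero and evolve as

$$Z_i(t+1)=Z_i(t)+1-r_i(t)Z_i(t),\qquad Q(t+1)=\max\{Q(t)+\eta(t)-b,\,0\}.\tag{1}$$

Write $Z=\sum_iZ_i$. Our two metrics are

$$\bar Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EQ(t),\qquad \bar Z=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EZ(t).$$

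If $\bar Q<\infty$, the long-term energy constraint of [1] holds.

A refreshed model reveals a click $a_i(t)\sim\mathrm{Bernoulli}(\mu_i)$. Clicks are i.i.d. over rounds and independent of the states. The CTR of a round is $\frac1n\sum_ia_ir_i$. Let $R^*$ be the best expected CTR of a randomized rule that uses only $\omega(t)$ and has $\mathbb E\eta\le b$. The regret $\mathrm{Reg}(T)$ is $R^*$ minus the expected time-averaged CTR.

A *policy* may use the past, the current state and private randomness. In the lower bounds, it may also know all distributions.

### B. Energy Floor and Premium Models

Let $m$ be the sum of the $n$ smallest $e_i$, and let $e_{(n)}$ be the $n$th smallest. Put

$$b_0=\mathbb Em,\qquad\sigma^2=\operatorname{Var}m,\qquad b=b_0+\epsilon,\quad0<\epsilon\le1.$$

The least feasible budget is $b_0$, so $\epsilon$ is the supremum of the slack constants allowed in [1, Thms. 1, 2].

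Let $\delta_i=(e_i-e_{(n)})_+$, and let $c_i$ be the essential infimum of $\delta_i$ given $s_i=1$. The *surcharge* $D=\eta-m$ of a selection satisfies, almost surely,

$$D=\sum_{i\in S}(e_i-e_{(n)})_++\sum_{j\notin S}(e_{(n)}-e_j)_+\ \ge\ \sum_ic_ir_i.\tag{2}$$

The *premium* models are $\mathcal K=\{i:c_i>0\}$, and $K=|\mathcal K|$.

*Assumption 1.* $\sigma>0$ and $K\ge1$.

*Assumption 2 (Regularity).* Every $i\notin\mathcal K$ has $\mathbb P(s_i=1,\delta_i=0)>0$.

Assumption 2 is automatic when the costs take finitely many values, and the lower bounds do not use it. Define

$$A=\frac12\Big(\sum_i\sqrt{c_i}\Big)^2,\qquad H=\frac{K\sum_ic_i}{2A}\in[1,K].$$

### C. The Trade-Off Function

For a probability law $\nu$ on $[0,\infty)$, let $\lambda=\nu*\mathrm{Exp}(1)$ and

$$\Phi(\nu)=\chi^2(\lambda\,\|\,\nu)=\int\Big(\frac{d\lambda}{d\nu}\Big)^2d\nu-1.$$

We set $\Phi(\nu)=\infty$ if $\lambda$ is not absolutely continuous with respect to $\nu$. The trade-off function is

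$$F(x)=\inf\{\Phi(\nu):\ \nu\text{ has mean at most }x\},\qquad x\ge0.\tag{3}$$

## IV. Algorithm Design

Let $\kappa=2\epsilon/\sigma^2$, and let $q(t)=\kappa Q(t)$ be the scaled backlog. A *price curve* is a function $g$ on $[0,\infty)$ that has a Lipschitz constant $L_g$ and satisfies $g(0)=0$ and $g(q)\ge\gamma q$ for some $\gamma>0$.

**Algorithm 1: Model Selection With a Price Curve.**

*Input:* a price curve $g$, weights $\alpha_i>0$, and $V>0$. In each round:

1. Observe $\omega(t)$ and set the price $\Pi(t)=g(q(t))/\kappa$.
2. Compute $\hat\mu_i(t)=\min\{\bar\mu_i(t)+\sqrt{\log t/N_i(t)},\,1\}$. Here $N_i(t)$ counts the past refreshes of model $i$, and $\bar\mu_i(t)$ is their mean click. If $N_i(t)=0$, use any value in $[0,1]$.
3. Select $n$ models with the largest values of $s_i(t)\big(V\hat\mu_i(t)+\alpha_iZ_i(t)-\Pi(t)W_i(t)\big)$.
4. Update (1) and the click statistics.

*Remark 1.* DONUT is the case $g(q)=q$ and $\alpha_i=\alpha$. The weights determine how the slack is divided among the models. The curve determines at which backlog levels it is spent.

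## V. Theoretical Analysis

### A. Main Theoretical Results

All limits are taken as $\epsilon\to0$ with the instance fixed. The policy may depend on $\epsilon$.

**Theorem 1 (Lower Bound).** *Under Assumption 1, let any family of policies satisfy $\bar Q\le(1+x+o(1))\sigma^2/(2\epsilon)$. Then $x\ge0$ and*

$$\liminf\ \epsilon\bar Z\ \ge\ A\,(1+F(x)).$$

*Proof Sketch.* Let $\lambda$ be the limiting law of the scaled backlog, and let $\nu$ be its law when rounds are weighted by the slack that they use. Every policy has $\lambda=\nu*\mathrm{Exp}(1)$. The backlog barely moves between refreshes. At level $q$ the device therefore uses slack at rate $\epsilon\,d\nu/d\lambda$, and its impatience is at least $(A/\epsilon)\,d\lambda/d\nu$. Averaging over $\lambda$ gives the bound. The complete proof is in Appendix B.

**Proposition 1 (Limit of Algorithm 1).** *Under Assumptions 1 and 2, fix $g$, $(\alpha_i)$ and $V$. Let $k=2\sigma^{-2}\sum_{i\in\mathcal K}\alpha_i$, and let $\lambda_g$ have density proportional to $\exp\big(-q+\int_1^qk/g(u)\,du\big)$ on $(0,\infty)$. Then*

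$$\kappa\bar Q\to\int q\,d\lambda_g,\qquad\kappa\bar Z\to\Big(\sum_{i\in\mathcal K}\frac{c_i}{2\alpha_i}\Big)\int g\,d\lambda_g.$$

*Moreover, for every $\epsilon$ and with $L=nW_{\max}+1$,*

$$\limsup_{T\to\infty}\mathrm{Reg}(T)\le\frac{L_gL^2/2+\sum_i\alpha_i}{nV}.$$

The proof is in Appendix C. The two limits do not depend on $V$, so the regret can be reduced without changing them.

**Theorem 2 (Attainment).** *Under Assumptions 1 and 2, for every $x>0$ the inputs of Algorithm 1 can be chosen, depending on $\epsilon$, so that*

$$\bar Q\le(1+x+o(1))\frac{\sigma^2}{2\epsilon},\qquad\bar Z=(1+F(x)+o(1))\frac A\epsilon,\qquad\limsup_{T\to\infty}\mathrm{Reg}(T)\le o(1).$$

**Theorem 3 (DONUT).** *Under Assumptions 1 and 2, fix $V,\alpha>0$ and put $x=2\alpha K/\sigma^2$. Then DONUT has*

$$\bar Q=(1+x+o(1))\frac{\sigma^2}{2\epsilon},\qquad\bar Z=\Big(H\big(1+\tfrac1x\big)+o(1)\Big)\frac A\epsilon.$$

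Both theorems follow from Proposition 1, as shown in Appendix D.

*Remark 2.* The tuning in Theorem 2 takes $\alpha_i\propto\sqrt{c_i}$ on $\mathcal K$, and $g=d\lambda/d\nu$ for a near-minimizer $\nu$ of (3). It uses statistics of $\omega$. The accuracies $\mu_i$ are learned.

### B. Relationship Between Backlog & Impatience

Let $-z_0=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 4 (Shape of the Frontier).** *The function $F$ is convex and nonincreasing, and $F(0)=\infty$. For $x>0$,*

$$\frac\pi{4x}-1\le F(x)<\frac1x.$$

*Furthermore,*

$$\lim_{x\to0}xF(x)=\frac\pi4,\qquad\lim_{x\to\infty}x^2F(x)=\frac{16z_0^3}{27}=7.574\ldots$$

The proof is in Appendix E.

*Remark 3.* DONUT loses in two ways. The factor $H$ arises because it gives every premium model an equal share of the slack. The gap between $1/x$ and $F(x)$ comes from its linear price, and remains when $H=1$. In that case, consider an impatience of $(1+y)A/\epsilon$ with $y$ small. DONUT needs $x=1/y$ to reach it, whereas $x\sim2.75/\sqrt y$ is necessary and sufficient.

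The last theorem looks more closely at the endpoint $x=0$.

**Theorem 5 (Nearly Minimal Backlog).** *Under Assumption 1, let $1\le B=o(1/\epsilon)$. Every family of policies with $\bar Q\le\sigma^2/(2\epsilon)+B$ has $\bar Z=\Omega(1/(\epsilon^2B))$. If also $B\to\infty$, then*

$$\liminf\ \epsilon^2B\bar Z\ge\frac{\pi\sigma^2A}8.$$

*Conversely, if $B\ge2W_{\max}$, some family meets the backlog bound with $\bar Z=O(1/(\epsilon^2B))$.*

The proof is in Appendix B.

*Remark 4.* The fixed selection number is essential. In the flexible variant of [1, footnote 5], the device may select nothing, so $m=0$ and $\epsilon=b$. The cyclic policy of Appendix B then has $Q\le W_{\max}$ and $\bar Z=O(1/b)$ at the same time.

## VI. Examples

### A. The Instance of Wang, Shao and Lui

Take the 15 costs in [1, Table IV], with $n=3$ and independent availabilities. Three models cost 7 J, and the other twelve are premium with $c_i=W_i-7$. This gives $A\approx137.3$ and $H\approx1.18$. As the budget approaches its floor, no fixed tuning of DONUT brings the impatience within 17% of $A/\epsilon$, while Algorithm 1 comes arbitrarily close. The simulations in [1] use budgets outside this regime.

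### B. Dependence on the Number of Models

Let $n=1$, and let all models always be in time. Let $W_0$ be uniform on $\{1,2\}$, and let $W_i=4$ for the other $N-1$ models. Then $A=(N-1)^2$.

The bound printed in [1, Thm. 2] would give $\limsup\epsilon\bar Z\le4N+O(1/\alpha)$ for fixed $V$. For $N\ge7$ and large $\alpha$, this is smaller than $A$. With a fixed selection number, that bound therefore needs a further factor of order $N$.

### C. A Server Shared by Data and Status Updates

A server of capacity $b$ per slot receives bounded, nonconstant i.i.d. data work $Y(t)$. In each slot it may also serve, with priority, one fresh update of size $c_i\in(0,\mathbb EY]$ from one of $K$ sources.

This is our model with $n=1$, $s_i=1$, $W_0=Y$ and $W_i=Y+c_i$, where model 0 means that no update is sent. The workload is $Q$, the age of source $i$ is $Z_i$, and $\sigma^2=\operatorname{Var}Y$. Our lower bounds use only the impatience of premium models. Hence Theorems 1 and 2 give the exact heavy-traffic frontier between mean workload and total age.

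## VII. Conclusion

For a fixed selection number, under Assumptions 1 and 2, we determined the joint limit of the backlog and impatience guarantees of [1] as the budget slack vanishes. One divergence problem describes the frontier for every such instance. DONUT has the right order in $\epsilon$ but lies strictly above the frontier, and changing its price and weights closes the gap. We have no closed form for $F$ at intermediate $x$, and we do not treat the case in which $N$ grows as $\epsilon$ shrinks.

## Appendix A: Two Lemmas Valid for Every Policy

Constants $C$ and $O(\cdot)$ terms may depend on the instance, on fixed parameters and on test functions, but never on $\epsilon$ or $T$. We write $\lambda[h]=\int h\,d\lambda$.

Let $\xi=m-b_0$. Let $I=(b-Q-\eta)_+$ be the unused budget, and let $G=D+I\ge0$. Then

$$\Delta(t):=Q(t+1)-Q(t)=\xi(t)-\epsilon+G(t).\tag{4}$$

The quantities $|\Delta|$, $|\xi|$ and $G$ are at most $L=nW_{\max}+1$, and $\xi(t)$ is independent of the past.

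For each $\epsilon$, fix any horizon $T\ge\epsilon^{-7}$ and write $\langle Y\rangle=T^{-1}\sum_{t<T}\mathbb EY(t)$. Define measures on $[0,\infty)$ by

$$\lambda_\epsilon[h]=\langle h(q)\rangle,\qquad\nu_\epsilon[h]=\frac{\langle Gh(q)\rangle}{\langle G\rangle},\qquad\rho_{i,\epsilon}[h]=\langle Z_ir_ih(q)\rangle.$$

Telescoping $Z_i$ and $Z_i(Z_i-1)/2$ in (1) gives

$$\langle Z_ir_i\rangle\le1,\qquad\langle Z_i\rangle=\tfrac12\langle r_iZ_i(Z_i+1)\rangle+\frac{\mathbb E[Z_i(T)(Z_i(T)-1)]}{2T}.\tag{5}$$

Let $\tau_i(t)$ be the first round $u\ge t$ with $r_i(u)=1$. At a refresh in round $u$, the value $Z_i(u)$ counts the rounds $t\ge1$ with $\tau_i(t)=u$. Hence

$$\sum_{u<T}Z_i(u)r_i(u)h(q(u))=\sum_{t\ge1:\ \tau_i(t)<T}h\big(q(\tau_i(t))\big).\tag{6}$$

**Lemma 1.** *Suppose that $\langle Q\rangle=O(1/\epsilon)$. Then $\mathbb EQ(T)/T=O(\epsilon^3)$ and $\langle G\rangle=\epsilon+O(\epsilon^3)$. Every sequence $\epsilon\to0$ has a subsequence along which $\lambda_\epsilon$ and $\nu_\epsilon$ converge weakly to probability laws $\lambda$ and $\nu$, with $\lambda=\nu*\mathrm{Exp}(1)$.*

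*Proof.* We have $Q(T)^2\le\sum_{t<T}(2LQ(t)+L^2)$, so $\mathbb EQ(T)\le C\sqrt{T/\epsilon}$. This gives the first estimate, and averaging (4) gives the second.

Fix $\theta>0$ and expand $e^{-\theta q(t+1)}$ about $q(t)$. Using $\Delta^2=\xi^2+O(\epsilon+G)$ and telescoping, we get

$$O(1/T)=-\theta\kappa\langle e^{-\theta q}(G-\epsilon)\rangle+\tfrac12\theta^2\kappa^2\sigma^2\langle e^{-\theta q}\rangle+O(\epsilon^3).$$

Since $\kappa\sigma^2/2=\epsilon$, division by $\theta\kappa\epsilon$ yields

$$\nu_\epsilon[e^{-\theta q}]=(1+\theta)\,\lambda_\epsilon[e^{-\theta q}]+O(\epsilon).$$

The laws $\lambda_\epsilon$ have bounded means, so a subsequence converges to some $\lambda$. Along it, the transforms of $\nu_\epsilon$ converge to $(1+\theta)\lambda[e^{-\theta q}]$, which tends to 1 as $\theta\to0$. The continuity theorem for Laplace transforms completes the proof. ∎

**Lemma 2.** *Suppose that $\langle Q\rangle=O(1/\epsilon)$ and $\langle Z_i\rangle=o(\epsilon^{-2})$. Then $\rho_{i,\epsilon}[h]-\lambda_\epsilon[h]\to0$ for every bounded Lipschitz $h$.*

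*Proof.* Choose integers $J\to\infty$ with $\langle Z_i\rangle/J\to0$ and $\epsilon^2J\to0$. Call a round $t<T$ bad if $t=0$, or $t\ge T-J$, or $\tau_i(t)\ge t+J$. The last condition implies $Z_i(t+J)\ge J$. The expected fraction of bad rounds is therefore at most $(J+1)/T+\langle Z_i\rangle/J$, which tends to zero.

For every other $t$, (4) gives

$$|q(\tau_i(t))-q(t)|\le\kappa\Big(\max_{j\le J}\Big|\sum_{u=t}^{t+j-1}\xi(u)\Big|+\epsilon J+\sum_{u=t}^{t+J-1}G(u)\Big).$$

Sum the right side over $t<T-J$, take expectations and divide by $T$. By Doob's inequality, the result is at most $\kappa(2\sigma\sqrt J+\epsilon J+J\langle G\rangle)$, which tends to zero. Now apply (6). ∎

## Appendix B: Proofs of Theorems 1 and 5

For the lower bounds, take $T$ so large that $\langle Q\rangle\le\bar Q+1$ and $\langle Z\rangle\le\bar Z+1$. Let $h\ge0$ be bounded and Lipschitz. The Cauchy–Schwarz inequality, (2) and (5) give

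$$\Big(\sum_{i\in\mathcal K}\sqrt{c_i}\,\rho_{i,\epsilon}[h]\Big)^2\le\Big\langle h(q)^2\sum_{i\in\mathcal K}c_ir_i\Big\rangle\sum_{i\in\mathcal K}\langle Z_i^2r_i\rangle\le2\langle Gh(q)^2\rangle\langle Z\rangle.$$

Whenever Lemma 2 applies, it follows that

$$A\,(\lambda_\epsilon[h]+o(1))^2\le\langle Gh(q)^2\rangle\langle Z\rangle.\tag{7}$$

*Proof of Theorem 1.* Any limit $\lambda$ in Lemma 1 has mean at most $1+x$, by Fatou's lemma. So $\nu$ has mean at most $x$, and in particular $x\ge0$.

We may assume that $z=\liminf\epsilon\bar Z$ is finite. Pass to a subsequence that attains it and on which Lemma 1 applies. Then (7) gives

$$A\,\lambda[h]^2\le z\,\nu[h^2].$$

By approximation in $L^2(\lambda+\nu)$, this holds for all bounded Borel $h\ge0$. Taking indicators of $\nu$-null sets shows that $\lambda\ll\nu$.

For $h=\min\{d\lambda/d\nu,M\}$ we have $\nu[h^2]\le\lambda[h]$, and hence $A\lambda[h]\le z$. Letting $M\to\infty$ gives $z\ge A(1+\Phi(\nu))\ge A(1+F(x))$. ∎

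*Proof of Theorem 5, lower bounds.* Along any subsequence on which $\epsilon^2\bar Z$ is bounded away from zero, both claims are immediate. We may therefore assume that $\epsilon^2\bar Z\to0$, so that (7) holds. In Lemma 1, $\nu$ has mean zero, so $\lambda=\mathrm{Exp}(1)$.

Let $M=\epsilon^{-2}$ and $f(Q)=\int_0^Q\min\{u,M\}\,du$. Then

$$f(Q+\Delta)-f(Q)\ge\min\{Q,M\}\,\Delta+\tfrac12\Delta^2\,\mathbf 1\{Q\le M-L\}.$$

Markov's inequality gives $\langle\mathbf 1\{Q>M-L\}\rangle=O(\epsilon)$. Lemma 1 gives $\langle\Delta^2\rangle=\sigma^2+O(\epsilon)$ and $\mathbb Ef(Q(T))/T=O(\epsilon)$. Averaging the display therefore yields

$$\langle G\min\{Q,M\}\rangle\le\epsilon\langle Q\rangle-\sigma^2/2+O(\epsilon)\le\epsilon(B+C).$$

Fix $\zeta>0$ and take $h(q)=\min\{\sqrt q,\,q/\zeta,\,1/\zeta\}$. For small $\epsilon$ we have $h(q)^2\le\kappa\min\{Q,M\}$. Thus (7) gives

$$A(\lambda[h]+o(1))^2\le2\sigma^{-2}\epsilon^2(B+C)(\bar Z+1).$$

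As $\zeta\to0$, $\lambda[h]\to\sqrt\pi/2$. Hence $\liminf\epsilon^2(B+C)\bar Z\ge\pi\sigma^2A/8$, which implies both claims.

*Upper bound.* Fix $\theta\in(0,1]$ and put $\ell=\lceil W_{\max}/(\theta\epsilon)\rceil$. Visit the models cyclically. A visit selects a cheapest set for $\ell$ rounds, and continues to do so until the visited model is in time. In that round the visited model is swapped in, if necessary, and the visit ends.

The cycle lengths are i.i.d., each equal to $N\ell$ plus $N$ geometric variables. Hence $\bar Z=O(\ell)$.

The total surcharge in any $j$ consecutive rounds is at most $W_{\max}+\theta\epsilon j$. Unrolling (1) gives

$$Q(t)\le W_{\max}+\max_{0\le j\le t}\sum_{u=t-j}^{t-1}\big(\xi(u)-(1-\theta)\epsilon\big).$$

A random walk with step mean $-d<0$ and step variance $\sigma^2$ has expected maximum at most $\sigma^2/(2d)$ [10]. For $\theta\le1/2$, this gives $\bar Q\le W_{\max}+\sigma^2/(2\epsilon)+\theta\sigma^2/\epsilon$. Take $\theta=\epsilon B/(2\sigma^2)$. ∎

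For Remark 4, use the empty set as the cheapest set and take $\theta=1$.

## Appendix C: Proof of Proposition 1

The price satisfies $\gamma Q\le\Pi\le L_gQ$ and changes by at most $L_gL$ per round. Adding the same number to every score does not affect the selection. So the algorithm selects $n$ models with the largest values of

$$w_j=s_j(V\hat\mu_j+\alpha_jZ_j)-\Pi\,(e_j-e_{(n)}).$$

*Step 1: Consequences of the selection rule.* Comparing the selected set with a cheapest set gives

$$\Pi D\le\sum_jr_j(V+\alpha_jZ_j).\tag{8}$$

Suppose that a premium model $i$ is refreshed. At least $n$ other models have $e_j\le e_{(n)}$, so one of them is not selected. Its score is nonnegative, and hence $w_i\ge0$. Thus

$$\alpha_iZ_i\ge c_i\Pi-V\qquad\text{whenever }i\in\mathcal K\text{ and }r_i=1.\tag{9}$$

For the reverse direction, fix $\zeta>0$. Let $c=c_i+\zeta$ if $i\in\mathcal K$, and $c=0$ otherwise. Call a round favorable if $s_i=1$ and $\delta_i\le c$. This has probability $p_*>0$, by the definition of $c_i$ or by Assumption 2. We claim that $E_i(t)=(\alpha_iZ_i(t)-c\,\Pi(t))_+$ satisfies

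$$\mathbb P(E_i(t)>y)\le Ce^{-y/C}\qquad\text{for all }t,\ y\ge0\text{ and }\epsilon.\tag{10}$$

The process $E_i$ starts at zero and grows by at most $C_1=\alpha_i+cL_gL$ per round. Let $\alpha_*=\max_j\alpha_j$, and suppose that $E_i(t)>V+(C_1+\alpha_*)J$ for an integer $J\ge1$. Then $t>J$, and $E_i(u)>V+\alpha_*J$ for all $u\in[t-J,t]$. In particular, $Z_i(u)>J$ for these $u$, so $i$ is not refreshed in rounds $t-J,\dots,t-1$.

In a favorable round of this window, $i$ is therefore not selected, although $w_i>V+\alpha_*J$. Some selected model $j$ has $e_j\ge e_{(n)}$, and for it

$$s_j(V+\alpha_jZ_j)\ge w_j\ge w_i>V+\alpha_*J.$$

So $j$ is refreshed with $Z_j>J$. This can happen only once for each $j$ in $J$ consecutive rounds. The window thus contains fewer than $N$ favorable rounds. That event has probability $\mathbb P(\mathrm{Bin}(J,p_*)<N)\le Ce^{-J/C}$, which proves (10).

In particular, the impatience of each non-premium model has bounded moments.

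*Step 2: Moment bounds.* By (5) and (8), $\langle QD\rangle=O(1)$. Telescoping the inequality $Q(t+1)^2\le(Q+\xi-\epsilon+D)^2$ gives

$$2\epsilon\langle Q\rangle\le2\langle QD\rangle+L^2.$$

So $\langle Q\rangle=O(1/\epsilon)$, and $\langle Z_j\rangle=O(1/\epsilon)$ by (10). These two bounds hold for every horizon.

Next, $Q(\tau_j(t))\le Q(t)+L(\tau_j(t)-t)$. Over a refresh interval of length $z$, the difference $\tau_j(t)-t$ runs through $0,\dots,z-1$, while $Z_j(t)$ runs through $1,\dots,z$. Hence (6) gives

$$\langle Z_jr_jQ^l\rangle\le C\big(\langle Q^l\rangle+\langle Z_j^l\rangle\big),\qquad l=1,2.\tag{11}$$

By (8), and by (11) with $l=1$, we get $\langle Q^2D\rangle=O(1/\epsilon)$. Telescoping

$$Q(t+1)^3\le Q^3+3Q^2(\xi-\epsilon+D)+C(Q+1)$$

then gives $\langle Q^2\rangle=O(\epsilon^{-2})$. By (10), also $\langle Z_j^2\rangle=O(\epsilon^{-2})$. Using (11) with $l=2$, we conclude that $\lambda_\epsilon[q^2]$ and $\rho_{j,\epsilon}[q^2]$ are bounded.

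Pass to a subsequence as in Lemma 1. Lemma 2 and uniform integrability give

$$\lambda_\epsilon[q]\to\lambda[q],\qquad\rho_{j,\epsilon}[g]\to\lambda[g].\tag{12}$$

*Step 3: Identification of $\lambda$.* Let $D_{\min}(\omega)\in(0,\infty]$ be the smallest positive surcharge among all selections in state $\omega$. For every $y>0$,

$$\langle\mathbf 1\{D>0\}\rangle\le\langle D\rangle/y+\mathbb P(D_{\min}<y).$$

Since $\langle D\rangle\to0$, the left side tends to zero. By the Cauchy–Schwarz inequality, $\langle Y\mathbf 1\{D>0\}\rangle\to0$ whenever $\langle Y^2\rangle$ is bounded.

Put $\Sigma=\sum_{i\in\mathcal K}\alpha_iZ_ir_i$, which vanishes when $D=0$. Let $c_*=\min_{i\in\mathcal K}c_i$. From (8), (2) and the definition of $E_i$,

$$-\frac\zeta{c_*}\Pi D-\mathbf 1\{D>0\}\sum_{i\in\mathcal K}E_i\ \le\ \Pi D-\Sigma\ \le\ \mathbf 1\{D>0\}\Big(nV+\sum_{j\notin\mathcal K}\alpha_jZ_j\Big).$$

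Since $\langle\Pi D\rangle=O(1)$ and $\zeta$ is arbitrary, $\langle|\Pi D-\Sigma|\rangle\to0$.

Let $h$ be Lipschitz with compact support in $(0,\infty)$. Unused budget occurs only when $Q<b$, so $Ih(q)=0$ for small $\epsilon$. Lemmas 1 and 2 then give

$$\nu[gh]=\lim\frac{\kappa\langle\Pi D\,h(q)\rangle}{\langle G\rangle}=\frac2{\sigma^2}\sum_{i\in\mathcal K}\alpha_i\lambda[h]=k\,\lambda[h].$$

Thus $g\,d\nu=k\,d\lambda$ on $(0,\infty)$.

The law $\lambda=\nu*\mathrm{Exp}(1)$ has density $e^{-q}\psi(q)$, where $\psi(q)=\int_{[0,q]}e^u\,\nu(du)$. So $\psi$ is locally absolutely continuous on $(0,\infty)$ and satisfies $\psi'=k\psi/g$ there. After normalization, this gives $\lambda=\lambda_g$.

*Step 4: Impatience.* The counter $Z_i$ takes each of the values $1,\dots,Z_i(T)-1$ before round $T$. So $(Z_i(T)-1)^3\le3\sum_{t<T}Z_i(t)^2$, and Jensen's inequality gives

$$\mathbb EZ_i(T)^2/T=O(T^{-1/3}\epsilon^{-4/3})=O(\epsilon).$$

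By (5), $\langle Z_i\rangle=\frac12\langle Z_i^2r_i\rangle+O(1)$.

For $i\in\mathcal K$, multiply (9) and the inequality $\alpha_iZ_i\le(c_i+\zeta)\Pi+E_i$ by $\kappa Z_ir_i$, and average:

$$c_i\,\rho_{i,\epsilon}[g]-\kappa V\le\kappa\alpha_i\langle Z_i^2r_i\rangle\le(c_i+\zeta)\,\rho_{i,\epsilon}[g]+\kappa\sqrt{\langle E_i^2\rangle\langle Z_i^2r_i\rangle}.$$

The last term is $O(\sqrt\epsilon)$. By (12), and since $\zeta$ is arbitrary, $\kappa\langle Z_i\rangle\to c_i\lambda_g[g]/(2\alpha_i)$. For $i\notin\mathcal K$, we have $\kappa\langle Z_i\rangle\to0$.

These limits do not depend on the subsequence or on the horizons. Choosing horizons with $|\langle Q\rangle-\bar Q|\le1$, and separately with $|\langle Z\rangle-\bar Z|\le1$, proves the two limit formulas.

*Step 5: Regret.* Fix $\epsilon$ and let $\Psi=\int_0^Q\kappa^{-1}g(\kappa u)\,du+\sum_i\alpha_iZ_i$. Extending $g$ by zero to negative arguments shows that

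$$\Psi(t+1)-\Psi(t)\le\Pi(\eta-b)+\tfrac12L_gL^2+\sum_i\alpha_i(1-Z_ir_i).$$

Let $r_i^*$ and $\eta^*$ belong to a rule that attains $R^*$. Comparing its selection with ours gives

$$\Psi(t+1)-\Psi(t)+V\sum_i\hat\mu_i(r_i^*-r_i)\le\Pi(\eta^*-b)+\tfrac12L_gL^2+\sum_i\alpha_i.$$

The first term on the right has nonpositive mean. Telescoping, we obtain

$$\mathrm{Reg}(T)\le\frac{L_gL^2/2+\sum_i\alpha_i}{nV}+\frac1n\sum_i\langle|\hat\mu_i-\mu_i|\rangle.$$

Splitting time at the refreshes gives $\sum_{u<t}Z_i(u)\ge(t-1)^2/(2N_i(t)+2)$. The left side has mean $O(t/\epsilon)$ by Step 2, so $\mathbb P(N_i(t)\le\sqrt t)\to0$ as $t\to\infty$. By the strong law for the observed clicks, $\hat\mu_i(t)\to\mu_i$ in probability. The last term in the regret bound therefore vanishes as $T\to\infty$. ∎

## Appendix D: Proofs of Theorems 2 and 3

We use two standard properties of $\chi^2$. It is jointly convex, and it does not increase when the same independent noise is added to both arguments. Direct computation gives $\Phi(\mathrm{Exp}(1))=1$.

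**Lemma 3.** *Let $\nu$ have mean at most $x$ and $\Phi(\nu)<\infty$. For every $\zeta>0$, there is a law $\tilde\nu$ with mean at most $x+\zeta$ and $\Phi(\tilde\nu)\le\Phi(\nu)+\zeta$. Its density is smooth and positive on $[0,\infty)$, and is proportional to $e^{-q}$ for large $q$.*

*Proof.* Let $p(q)=e^{-q}\int_{[0,q]}e^v\,\nu(dv)$ be the density of $\lambda$. Fix $u$ and put $\beta=\nu((u,\infty))$. This is positive because $\lambda\ll\nu$. Note that $\lambda((u,\infty))=p(u)+\beta$.

Replace $\nu$ on $(u,\infty)$ by $\beta e^{-(q-u)}dq$. The mean rises by at most $\beta$. The density $p$ is unchanged on $[0,u]$ and becomes $(p(u)+\beta s)e^{-s}$ at $u+s$. The new contribution of $(u,\infty)$ to $1+\Phi$ is

$$\frac{p(u)^2+2p(u)\beta+2\beta^2}\beta\le\frac{2\lambda((u,\infty))^2}\beta\le2\int_{(u,\infty)}\Big(\frac{d\lambda}{d\nu}\Big)^2d\nu.$$

The right side tends to zero as $u\to\infty$, so fix a large $u$.

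Next, convolve with a smooth density supported in a short interval $[0,\theta]$. This does not increase $\Phi$. Finally, mix with $\mathrm{Exp}(1)$, using a small weight. By convexity, this increases $\Phi$ by at most that weight. Both operations preserve the exponential tail and change the mean arbitrarily little. ∎

*Proof of Theorem 2.* Apply Lemma 3 to a law with mean at most $x$ and $\Phi\le F(x)+\zeta$. Let $f$ be the density of $\tilde\nu$, let $p$ be the density of $\tilde\nu*\mathrm{Exp}(1)$, and set $g=p/f$.

Then $g$ is smooth and is positive on $(0,\infty)$. It has $g(0)=0$ and $g'(0)=1$, and it is affine with slope 1 for large $q$. So $g$ is a price curve. Take

$$\alpha_i=\frac{\sigma^2}2\,\frac{\sqrt{c_i}}{\sum_j\sqrt{c_j}}\quad(i\in\mathcal K),\qquad\alpha_i=1\quad(i\notin\mathcal K),$$

which makes $k=1$. Since $p'+p=f=p/g$, the law $\lambda_g$ has density $p$. Proposition 1 gives

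$$\lim\kappa\bar Q\le1+x+\zeta,\qquad\lim\epsilon\bar Z=A\int\frac{p^2}f\le A(1+F(x)+2\zeta).$$

Choose $V$ so that the regret bound is at most $\zeta$. Now let $\zeta\to0$ sufficiently slowly as $\epsilon\to0$. Theorem 1 supplies the matching lower bound on $\bar Z$. ∎

*Proof of Theorem 3.* For $g(q)=q$ and $\alpha_i=\alpha$, we have $k=x$, and $\lambda_g$ is the Gamma law of shape $1+x$. Hence $\kappa\bar Q\to1+x$ and

$$\epsilon\bar Z\to\frac{\sigma^2(1+x)}{4\alpha}\sum_ic_i=HA\Big(1+\frac1x\Big).\qquad∎$$

## Appendix E: Proof of Theorem 4

Convexity of $F$ follows from convexity of $\Phi$, and monotonicity is clear. The only law with mean zero is the point mass at zero, for which $\Phi=\infty$.

We use the following construction. Let $p$ be a positive probability density on $(0,\infty)$ that is locally absolutely continuous on $[0,\infty)$ and has $p+p'>0$. Let $\nu$ have an atom of mass $p(0)$ at zero and density $p+p'$ elsewhere. Integrating $(e^qp)'$ shows that $\nu*\mathrm{Exp}(1)$ has density $p$. Thus $\nu$ is a probability law, its mean is one less than that of $p$, and

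$$1+\Phi(\nu)=\int\frac{p^2}{p+p'}.\tag{13}$$

*The bound $F(x)<1/x$.* Take $p$ to be either the Gamma density of shape $1+x$ or the exponential density of mean $1+x$. In both cases $\nu$ has mean $x$ and $\Phi(\nu)=1/x$. The likelihood ratios $d\lambda/d\nu$ are $q/x$ and $1+1/x$, which differ almost everywhere. The convexity inequality for $(u,v)\mapsto u^2/v$ is strict when the ratios $u/v$ differ. So the equal mixture of the two laws has $\Phi<1/x$.

*Small $x$.* For any $\nu$ with mean at most $x$ and finite $\Phi$, the Cauchy–Schwarz inequality gives $\lambda[\sqrt q]^2\le x(1+\Phi(\nu))$. Since $\lambda$ stochastically dominates $\mathrm{Exp}(1)$, we have $\lambda[\sqrt q]\ge\sqrt\pi/2$. Hence $1+F(x)\ge\pi/(4x)$.

Conversely, take $p\propto e^{-q+2\theta\sqrt q}$ with $\theta>0$, so that $p+p'=\theta p/\sqrt q$. Then $\nu$ has mean $x(\theta)=\theta\lambda[\sqrt q]$, and $1+\Phi(\nu)=\lambda[\sqrt q]/\theta$. The function $x(\theta)$ is continuous and tends to zero with $\theta$. Also $x(\theta)(1+\Phi(\nu))\to\pi/4$ as $\theta\to0$. So $xF(x)\to\pi/4$.

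*Large $x$, lower bound.* We use the following facts [19]: $\mathrm{Ai}''(z)=z\,\mathrm{Ai}(z)$; $\mathrm{Ai}>0$ on $(-z_0,\infty)$; and $-\mathrm{Ai}'(z)/\mathrm{Ai}(z)=\sqrt z+O(1/z)$ as $z\to\infty$.

Fix $a\in(0,z_0)$, and let $\phi(y)=-2\,\mathrm{Ai}'(y-a)/\mathrm{Ai}(y-a)$ for $y\ge0$. Then

$$2\phi'-\phi^2=4(a-y).$$

The asymptotic formula shows that $\phi^2=O(1+y)$ and that $\phi''=\phi\phi'-2$ is bounded.

Let $\nu$ have mean at most $x$ and finite $\Phi$. For $h\in L^2(\nu)$, expanding $\nu[(d\lambda/d\nu-1-h)^2]\ge0$ gives

$$\Phi(\nu)\ge2(\lambda[h]-\nu[h])-\nu[h^2].$$

Take $h(q)=\phi(q/\ell)/\ell$. A Taylor expansion in the exponential increment gives $\lambda[h]-\nu[h]=\ell^{-2}\nu[\phi'(q/\ell)]+O(\ell^{-3})$, uniformly in $\nu$. Therefore

$$\ell^2\Phi(\nu)\ge4(a-x/\ell)-O(1/\ell).$$

Choosing $\ell=3x/(2a)$ gives $\liminf x^2F(x)\ge16a^3/27$. Now let $a\to z_0$.

*Large $x$, upper bound.* Let $f\propto\mathrm{Ai}(y-z_0)^2$ on $[0,\infty)$. The functions $\mathrm{Ai}^2$ and $z\,\mathrm{Ai}^2$ have the antiderivatives

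$$z\,\mathrm{Ai}^2-\mathrm{Ai}'^2\qquad\text{and}\qquad\tfrac13\big(z^2\mathrm{Ai}^2-z\,\mathrm{Ai}'^2+\mathrm{Ai}\,\mathrm{Ai}'\big).$$

These show that $f$ has mean $2z_0/3$. Integration by parts then gives the Fisher information

$$\int\frac{f'^2}f=4\int(z_0-y)f=\frac{4z_0}3.$$

Beyond a large point $u$, continue $f$ exponentially with the same logarithmic derivative, and renormalize. The resulting density $f_u$ has $f_u(0)=0$ and $f_u'/f_u\ge-M_u$ for some finite $M_u$. Because $\mathrm{Ai}$ decays faster than exponentially, the mean $m_u$ and the Fisher information $\mathcal I_u$ of $f_u$ tend to those of $f$ as $u\to\infty$.

Put $\ell=(1+x)/m_u$, $p(q)=f_u(q/\ell)/\ell$ and $v=p'/p$. For large $x$ we have $\ell>M_u$, so the construction applies and $\nu$ has mean $x$. Since $\int pv=0$, equation (13) gives

$$\Phi(\nu)=\int\frac{pv^2}{1+v}\le\frac{\mathcal I_u}{\ell^2(1-M_u/\ell)}.$$

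Hence $\limsup x^2F(x)\le m_u^2\mathcal I_u$, which tends to $16z_0^3/27$ as $u\to\infty$. ∎
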